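# OPTIMIZED SCHWARZ METHODS WITH OPTIMALLY SPARSE TRANSMISSION CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In two dimensions, optimized second order transmission conditions become tridiagonal matrices after discretization, and without overlap they lead to the convergence factor $1-O(h^{1/4})$. We optimize the positions of the nonzero entries together with their values. The setting is a symmetric elliptic problem with bounded measurable coefficients, two nonoverlapping polygonal subdomains, quasi-uniform linear finite elements, and one symmetric positive definite transmission matrix used on both sides. For every prescribed number of nonzero entries, we determine up to constants the best value of $1-\rho$. Here $\rho$ is the contraction number of the interface data, which equals the spectral radius for symmetric decompositions. With no more entries than a tridiagonal matrix, an explicit matrix built on a tree gives $\rho\le 1-c/|\log h|$, and this order is optimal. With $3+\varepsilon$ entries per row on average the convergence is independent of $h$, whereas with $3-\varepsilon$ entries the order $h^{1/2}$ of Robin conditions cannot be improved. The matrices are sparse but not banded. We also give extensions to two-sided conditions on symmetric decompositions, to planar decompositions with cross points, and to three dimensions.

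**Key words.** optimized Schwarz methods, sparse transmission conditions, domain decomposition, tree preconditioners, lower bounds

**AMS subject classifications.** 65N55, 65F10, 65F50

## 1. Introduction

Since Lions [15] introduced Robin conditions into the Schwarz method, the choice of transmission conditions has been a compromise between their cost and the speed of the iteration. For the operator $\eta-\Delta$ on two half planes, Gander [11] found the best conditions of order zero and two with constant coefficients. Without overlap, their convergence factors are $1-O(h^{1/2})$ and $1-O(h^{1/4})$, and an overlap of one mesh cell improves the exponents to $1/3$ and $1/5$ [11, Theorems 4.5 and 4.8]. The corresponding transmission matrices are diagonal and tridiagonal. More general interfaces were treated by Xu and Qin [22] and by Lui [17]. Faster convergence has been sought along three lines.

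The first line enlarges the family of differential conditions. Bennequin, Gander, and Halpern [2] studied the best approximation problem for polynomial symbols of any degree. Dolean, Gander, and Kyriakis [10] obtained $1-O(h^{1/9})$ for complex diffusion with overlap and different second order conditions on the two sides. These rates still deteriorate like a power of $h$.

The second line modifies the iteration. Gander and Golub [12] change the Robin parameter from step to step, which makes the dependence on $h$ arbitrarily weak but requires several matrices per subdomain. Chen, Xu, and Zhang [7] obtain mesh independent convergence for two subdomains by adding a relaxation step, whose weight depends on the ratio of the two Schur complements.

The third line uses nonlocal operators. Collino, Ghanemi, and Joly [9] showed that an operator inducing the $H^{1/2}$ norm leads to geometric convergence, and this theory was developed further by Claeys and Parolin [8] and Pechstein [18]. The operators used there are dense or are applied through auxiliary solves. Closest to our question is the work of Gander and Outrata [13], who optimize transmission matrices in data-sparse formats. Sparse approximations of the Schur complement have also been used as preconditioners, for example the banded ones of Chan and Mathew [6]. The hierarchical basis of Smith and Widlund [20] gives the condition number $O(\log^2h)$ with a matrix having about five entries per row.

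We keep the stationary, unrelaxed iteration of [11] and ask how fast it can be if only the number of nonzero entries in the transmission matrix is prescribed. Consider two planar subdomains without overlap, a quasi-uniform mesh, and the same symmetric positive definite matrix on both sides. For the convergence factor $\rho$ defined in (3.1), Theorem 4.8 answers this question up to constants. Its main consequences are the following:

1. With the number of entries of the second order condition, the best convergence factor satisfies $1-\rho\simeq1/|\log h|$. This order is attained by an explicit integer matrix with no parameter to tune.
2. With $3+\varepsilon$ entries per row on average, $0<\varepsilon\le1$, an explicit matrix gives $1-\rho\ge c/\log(4/\varepsilon)$ for all $h$.
3. With $3-\varepsilon$ entries per row, no matrix improves on the order $h^{1/2}$ of the optimized Robin condition.
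4. These statements hold for polygonal interfaces and bounded measurable coefficients.

We are not aware of earlier results that optimize over all sparsity patterns.

Several of our tools have a history. Trees as preconditioners go back to Vaidya; see [3]. The inequalities in Lemma 4.2 belong to the theory of hierarchical bases [20, 23], and the small tree in Lemma 4.3 is inspired by Sekanina's ordering of the vertices of a tree [19]. Logarithmic test functions are standard in lower bounds for substructuring methods [5]. The mere existence of a mesh independent matrix with $3+\varepsilon$ entries per row also follows from the sparsification theorem of Batson, Spielman, and Srivastava [1]. That route gives $c\varepsilon$ in place of $c/\log(4/\varepsilon)$, and we use it in section 5 for higher dimensions and high contrast.

Our results are asymptotic, and the constants have not been optimized. The new matrices do not preserve the bandwidth, so the fill in a direct subdomain solver can differ from that of the second order condition. We consider neither overlap nor coarse spaces.

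## 2. The Schwarz algorithm for a model problem

We consider

$$\eta u-\nabla\cdot(a\nabla u)=f\quad\text{in }\Omega,\qquad u=0\quad\text{on }\partial\Omega, \tag{2.1}$$

where $\eta\ge0$ and the symmetric matrix $a$ are bounded and measurable, and $a$ is uniformly positive definite. The Lipschitz polygon $\Omega\subset\mathbb R^2$ is cut into Lipschitz polygons $\Omega_1$ and $\Omega_2$ by a polygonal arc $\Gamma$, which meets $\partial\Omega$ only in its two distinct endpoints. We use linear finite elements on a shape regular, quasi-uniform mesh that resolves $\Gamma$. The interior nodes of $\Gamma$ are numbered $1,\dots,n$ along the arc, so that $n\simeq1/h$.

The symbols $\lesssim$, $\gtrsim$, and $\simeq$ hide constants that depend only on the subdomains, the bounds on the coefficients, and the regularity of the mesh. We write $\|\cdot\|$ for the Euclidean norm and $T[u]=u^\top Tu$.

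Let $A_j$ and $f_j$ be the stiffness matrix and load vector of $\Omega_j$, and let $\lambda_j=(A_ju_j-f_j)|_\Gamma$ be the discrete normal derivative. Given transmission matrices $T_1,T_2\in\mathbb R^{n\times n}$, the algorithm computes for $\{i,j\}=\{1,2\}$

$$A_ju_j^m=f_j\ \text{ at interior nodes},\qquad \lambda_j^m+T_ju_j^m=-\lambda_i^{m-1}+T_ju_i^{m-1}\ \text{ on }\Gamma. \tag{2.2}$$

This is the discrete form of [11, (3.1)] without overlap. We assume that the initial guess satisfies the interior equations. With the Schur complements $S_j$ of $A_j$ on $\Gamma$, the traces of the errors then satisfy

$$(T_j+S_j)e_j^m=(T_j-S_i)e_i^{m-1}. \tag{2.3}$$

We regard vectors in $\mathbb R^n$ as functions on $\mathbb Z$ that vanish outside $\{1,\dots,n\}$. For any finitely supported $u$ on $\mathbb Z$, with Fourier series $\hat u$, let

$$\mathcal E(u):=\sum_{x<y}\frac{(u(x)-u(y))^2}{(x-y)^2}=\frac1{2\pi}\int_{-\pi}^{\pi}\Big(\pi|k|-\frac{k^2}2\Big)|\hat u(k)|^2\,dk. \tag{2.4}$$

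The symbol is comparable to $|k|$, and in particular $\mathcal E(u)\lesssim\|u\|^2$. The squared $H^{1/2}(\mathbb R)$ seminorm of the piecewise linear interpolant of $u$ has the symbol $16\sin^4(k/2)\sum_{l\in\mathbb Z}|k+2\pi l|^{-3}\simeq|k|$, so it is comparable to $\mathcal E(u)$.

By the trace theorem and the finite element extension theorem, $S_j[u]$ is comparable to the squared $H^{1/2}_{00}(\Gamma)$ norm of the finite element function with nodal values $u$; see [4] and [21, Chapter 4]. We map $\Gamma$ piecewise affinely onto an interval with equally spaced nodes and use the dilation invariance of the $H^{1/2}(\mathbb R)$ seminorm. This gives

$$S_1[u]\simeq S_2[u]\simeq\mathcal E(u),\qquad u\in\mathbb R^n. \tag{2.5}$$

Sections 3 and 4 use no other property of the problem.

## 3. The optimization problem

The choice $T_1=S_2$, $T_2=S_1$ annihilates the error in (2.3), but these matrices are dense. As in [11, section 4.2], we first use the same condition on both sides, $T_1=T_2=T$, with $T$ symmetric positive definite. Let

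$$H_j=T^{-1/2}S_jT^{-1/2},\qquad C_j=(I-H_j)(I+H_j)^{-1},\qquad g_j^m=T^{-1/2}(T+S_j)e_j^m .$$

The vector $g_j^m$ is the normalized error in the data received by $\Omega_j$, and (2.3) reads $g_j^m=C_ig_i^{m-1}$. We define the convergence factor over two iterations by

$$\rho(T):=\|C_2C_1\|=\|C_1C_2\|<1. \tag{3.1}$$

It bounds the spectral radius of the double step, and equals it when $S_1=S_2$, as for the symmetric decomposition in [11]. It also controls the energy of the error, since $4S_j[e_j^m]\le\|g_j^m\|^2$.

A *link* of $T$ is a pair $x<y$ with $T_{xy}\neq0$. The links are the edges of the graph of $T$. A tridiagonal matrix has at most $n-1$ links, and we measure sparsity relative to this number:

$$\rho^*(K):=\inf\{\rho(T):\ T\text{ symmetric positive definite with at most }n-1+K\text{ links}\}. \tag{3.2}$$

The admissible matrices have at most $3n-2+2K$ nonzero entries. Second order conditions are admissible for $K=0$, and lumped Robin conditions for $K=1-n$.

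Let $\kappa(T)$ be the ratio of the maximum to the minimum of $T[u]/\mathcal E(u)$ over $u\in\mathbb R^n\setminus\{0\}$. The next lemma reduces (3.2) to the minimization of $\kappa(T)$. Its first part is the usual estimate for Cayley transforms.

**LEMMA 3.1.** (a) *If $\gamma\ge1$ and $\gamma^{-1}\mathcal E\lesssim T\lesssim\gamma\mathcal E$, then $1-\rho(T)\gtrsim1/\gamma$.*

(b) *Every symmetric positive definite $T$ satisfies $1-\rho(T)\lesssim\kappa(T)^{-1/2}$. Moreover, $\|(C_2C_1)^m\|\le1/2$ implies $m\gtrsim\kappa(T)^{1/2}$.*

*Proof.* In (a), the spectrum of $H_j$ lies in $[1/(C\gamma),C\gamma]$ by (2.5), and hence $\|C_j\|\le(C\gamma-1)/(C\gamma+1)$.

For (b), let $\alpha$ and $\beta$ be the minimum and the maximum of $T[u]/\mathcal E(u)$. Multiplying out gives

$$I-C_2C_1=2(I+H_2)^{-1}(H_1+H_2)(I+H_1)^{-1}.$$

The outer factors are contractions, so

$$2\|(I-C_2C_1)^{-1}\|\ge\|(H_1+H_2)^{-1}\|\gtrsim\beta.$$

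Replacing both $H_j$ by their inverses changes the sign of both $C_j$ and leaves the product unchanged. Therefore also

$$2\|(I-C_2C_1)^{-1}\|\ge\|(H_1^{-1}+H_2^{-1})^{-1}\|\gtrsim1/\alpha.$$

Together these give $\|(I-C_2C_1)^{-1}\|\gtrsim(\beta/\alpha)^{1/2}$. By the Neumann series, this norm is at most $1/(1-\rho(T))$, and it is at most $2m$ if $\|(C_2C_1)^m\|\le1/2$. ∎

## 4. Optimized sparse transmission conditions

Our matrices have two parts. A forest treats the scales below $\ell=2^L$ mesh cells, and a subsampled version of $\mathcal E$ treats the larger scales. In Lemmas 4.1–4.4 all functions are finitely supported and all constants are absolute.

### 4.1. Subsampled differences

A difference over the distance $2^j$ need not be evaluated at every node. With $g_j=\lfloor j/2\rfloor$, let

$$\mathcal N(v):=\sum_{j\ge0}\mathcal N_j(v),\qquad \mathcal N_j(v):=2^{g_j-j}\sum_{x\in2^{g_j}\mathbb Z}\big(v(x+2^j)-v(x)\big)^2 . \tag{4.1}$$

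On functions supported in $\{1,\dots,n'\}$, the matrix of $\mathcal N$ has at most $n'\sum_j2^{-g_j}=4n'$ links.

**LEMMA 4.1.** *We have $\mathcal N(v)\simeq\mathcal E(v)$.*

*Proof.* Let $\mathcal B_j(v)=2^{-j}\|v(\cdot+2^j)-v\|^2$ and $\mathcal B=\sum_{j\ge0}\mathcal B_j$. The symbol of $\mathcal B$ is $\sum_j2^{2-j}\sin^2(2^{j-1}k)$. It is at most $\sum_j\min(2^jk^2,2^{2-j})\lesssim|k|$, and the term with $\pi/2<2^j|k|\le\pi$ is $\gtrsim|k|$. Thus $\mathcal B\simeq\mathcal E$.

Let $v_i(x)=v(2^i\lfloor x/2^i\rfloor)$, so that $\mathcal N_j(v)=\mathcal B_j(v_{g_j})$. With $\mu_i^2=\min(\mathcal B_i(v),\mathcal N_i(v))$ we have

$$\|v_i-v_{i+1}\|^2=2^i\sum_{x\in2^{i+1}\mathbb Z}\big(v(x+2^i)-v(x)\big)^2\le4^i\mu_i^2 .$$

Since $\mathcal B_j^{1/2}$ is a seminorm bounded by $2^{1-j/2}\|\cdot\|$, it follows that

$$\big|\mathcal N_j(v)^{1/2}-\mathcal B_j(v)^{1/2}\big|\le2^{1-j/2}\|v-v_{g_j}\|\le2\sum_{i<g_j}2^{i-g_j}\mu_i .$$

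Each value of $g_j$ occurs twice, so Young's inequality for convolutions gives

$$\big|\mathcal N(v)^{1/2}-\mathcal B(v)^{1/2}\big|\le2\sqrt2\,\min(\mathcal B(v),\mathcal N(v))^{1/2}.$$

Hence $\mathcal N\simeq\mathcal B$. ∎

### 4.2. Transmission conditions built on trees

A *block* is a set $Q=[x,x+2^i)\cap\mathbb Z$ with $i\ge0$ and $x\in2^i\mathbb Z$. We denote by $\bar u_Q$ the mean of $u$ on $Q$, and by

$$V(Q)=\frac1{|Q|}\sum_{x\in Q}(u(x)-\bar u_Q)^2=\frac1{|Q|^2}\sum_{x<y\text{ in }Q}(u(x)-u(y))^2$$

its variance. Let $\mathcal E_I$ be the part of the sum (2.4) in which $x$ and $y$ both lie in the block $I$. At most one block of each size contains a given pair $x,y$, and its size exceeds $|x-y|$. This fact and Jensen's inequality give

$$\sum_{Q\subseteq I}V(Q)\le\tfrac43\,\mathcal E_I(u),\qquad(\bar u_{Q'}-\bar u_Q)^2\le4V(Q)\quad\text{if }Q'\subseteq Q,\ |Q'|\ge|Q|/4. \tag{4.2}$$

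If $x$ is an odd multiple of $2^i$, its hierarchical coefficient is

$$c_x=u(x)-\tfrac12\big(u(x-2^i)+u(x+2^i)\big).$$

**LEMMA 4.2.** *Let $L\ge1$ and $\ell=2^L$.*

(a) *If $I$ is a block of $\ell$ points and $Q_x\subseteq I$ are blocks with pairwise different first points $x$, then $\sum_x(u(x)-\bar u_{Q_x})^2\lesssim L\,\mathcal E_I(u)$.*

(b) $\mathcal E(u(\ell\,\cdot))\lesssim L\,\mathcal E(u)$.

(c) $\mathcal E(u)\lesssim\mathcal E(u(\ell\,\cdot))+\sum_{x\notin\ell\mathbb Z}c_x^2$.

*Proof.* For (a), we telescope along the blocks $[x,x+2^i)\subseteq Q_x$. By (4.2) and the Cauchy–Schwarz inequality,

$$(u(x)-\bar u_{Q_x})^2\le4L\sum_iV([x,x+2^i)).$$

Different points $x$ use different blocks, so (a) follows from (4.2).

For (b), let $w(t)$ be the mean of $u$ on $[\ell t,\ell t+\ell)$. Points in two such blocks with indices $t\ne t'$ have distance at most $2\ell|t-t'|$, so Jensen's inequality gives $\mathcal E(w)\le4\mathcal E(u)$. By (a),

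$$\mathcal E(u(\ell\,\cdot)-w)\lesssim\|u(\ell\,\cdot)-w\|^2\lesssim L\,\mathcal E(u).$$

For (c), let $u_i$ be the piecewise linear function on $\mathbb R$ that interpolates $u$ on $2^i\mathbb Z$, and let $d_i=u_i-u_{i+1}$. Let $b_i^2$ be the sum of $c_x^2$ over the odd multiples of $2^i$. Then $\|d_i\|_{L^2}\simeq2^{i/2}b_i$ and $\|d_i'\|_{L^2}\simeq2^{-i/2}b_i$. For $i\le j$, Plancherel's theorem bounds the product of $d_i$ and $d_j$ in the $H^{1/2}$ seminorm by

$$C\|d_i\|_{L^2}\|d_j'\|_{L^2}\lesssim2^{(i-j)/2}b_ib_j.$$

Hence $|u_0-u_L|^2_{H^{1/2}}\lesssim\sum_{i<L}b_i^2$. Finally, $|u_0|_{H^{1/2}}^2\simeq\mathcal E(u)$, and $|u_L|_{H^{1/2}}^2\simeq\mathcal E(u(\ell\,\cdot))$ by dilation invariance. ∎

The basic element of the construction is a shallow tree on an ordered list of points, in which consecutive points stay close to each other. A list with one point has no edges. A longer list is treated in three steps:

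1. Join its first and last points.
2. Split the remaining points into a left and a right sublist, whose lengths differ by at most one. Join the first point of the list to the first point of the left sublist, and the last point of the list to the last point of the right sublist, whenever these sublists are nonempty.
3. Treat each nonempty sublist in the same way.

The result is a spanning tree with degrees at most three. We denote by $\mathcal G(w)$ the sum of the squared differences of $w$ over its edges.

**LEMMA 4.3.** *For values $w_0,\dots,w_{r-1}$ on a list of $r$ points,*

$$\sum_{t=1}^{r-1}(w_t-w_{t-1})^2+\frac1r\sum_{t=1}^{r-1}(w_t-w_0)^2\lesssim\mathcal G(w), \tag{4.3}$$

$$\mathcal G(w)\lesssim r\sum_{t=1}^{r-1}(w_t-w_{t-1})^2,\qquad\mathcal G(w)\le6\|w\|^2. \tag{4.4}$$

*Proof.* Each list in the recursion creates at most three edges. The lists at depth $s$ are disjoint and have at most $r2^{-s}$ points each.

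Take two consecutive points and the smallest list containing both. Each of the two is an end of this list or of one of its two sublists. They are therefore connected by at most five edges, all created by these three lists. A list arises in this way from at most three pairs, so an edge is used at most six times. This bounds the first sum in (4.3).

The path from the first point to a point $y$ uses at most two edges from each list containing $y$, and no other edges. Grouping these edges by depth, Minkowski's inequality gives

$$\|w-w_0\|\le\sum_{s\ge0}\big(2r2^{-s}\mathcal G(w)\big)^{1/2},$$

which bounds the second sum.

By the Cauchy–Schwarz inequality, the edges created at depth $s$ contribute at most $3r2^{-s}\sum_t(w_t-w_{t-1})^2$ to $\mathcal G(w)$. Summing over $s$ gives the first bound in (4.4). The second follows from the bound on the degrees. ∎

We now define a tree on a block $J=[z,z+2^j)$, $j\ge1$. Its *graded points* are

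$$z,\qquad z+2^i,\qquad z+2^j-2^i,\qquad 0\le i<j.$$

There are $2j$ of them, which we write as $y_0<\dots<y_{2j-1}$, and we set $y_{2j}=z+2^j$. They cut $J$ into the *pieces* $[y_t,y_{t+1})$. The pieces are blocks, and the first and the last consist of one point.

We connect $y_0,\dots,y_{2j-1}$ by the tree of Lemma 4.3, whose form we call $\mathcal G_J$, and repeat the construction in every piece with more than one point. By induction this gives a spanning tree of $J$. For example, the tree on $[0,8)$ has the edges

$$\{0,7\},\ \{0,1\},\ \{6,7\},\ \{1,2\},\ \{4,6\},\ \{2,3\},\ \{4,5\}.$$

Every point of $J$ other than $z$ occurs exactly once in the recursion as some $y_t$ with $1\le t<2j$, and at most once as $y_0$. In particular, all degrees are at most five.

For a block $I$, let $\mathcal F^I(u)$ be the sum of the squared differences of $u$ over the edges of its tree. Let $\mathcal F_L=\sum_I\mathcal F^I$, where $I$ runs over all blocks of $\ell=2^L$ points.

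**LEMMA 4.4.** *For $L\ge1$ and every block $I$ of $\ell$ points, $\mathcal F^I(u)\lesssim L\,\mathcal E_I(u)$. Moreover,*

$$L^{-1}\mathcal E(u)\lesssim\mathcal F_L(u)+\mathcal E(u(\ell\,\cdot))\lesssim L\,\mathcal E(u). \tag{4.5}$$

*Proof.* Let $J=[z,z+2^j)$ be a block in the recursion that starts from $I$, and let $m_t$ be the mean of $u$ on its piece $[y_t,y_{t+1})$. We write $u(y_t)=m_t+(u(y_t)-m_t)$ and apply the two bounds in (4.4) to the two terms. Since $u(y_0)=m_0$, we obtain

$$\mathcal G_J(u)\lesssim L\sum_{t=1}^{2j-1}(m_t-m_{t-1})^2+\sum_{t=1}^{2j-1}(u(y_t)-m_t)^2 .$$

If $y_t$ is an odd multiple of $2^i$, the two pieces adjacent to it lie in the block $Q=[y_t-2^i,y_t+2^i)\subseteq J$, and each contains at least a quarter of its points. Hence $(m_t-m_{t-1})^2\le16V(Q)$.

We now sum over $J$. No point occurs twice as $y_t$ with $t\ge1$, so no block $Q$ is repeated and the pieces involved have different first points. Thus (4.2) and Lemma 4.2(a) give $\mathcal F^I(u)\lesssim L\,\mathcal E_I(u)$. With Lemma 4.2(b), this proves the upper bound in (4.5).

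For the lower bound, let $\Delta_J=u(z+2^j)-u(z)$. The hierarchical coefficient at $z+2^i$ involves only the points $z$, $z+2^i$, and $z+2^{i+1}$, and the situation at the right end of $J$ is symmetric. Using (4.3), we find

$$\sum_{t=1}^{2j-1}c_{y_t}^2\lesssim\sum_{t=1}^{2j-1}\big(u(y_t)-u(y_0)\big)^2+j\Delta_J^2\lesssim L\big(\mathcal G_J(u)+\Delta_J^2\big). \tag{4.6}$$

A piece $J'$ of $J$ with more than one point is not the last piece, so $\Delta_{J'}$ is the difference of $u$ at two consecutive graded points of $J$. By (4.3), the sum of $\Delta_{J'}^2$ over these pieces is $\lesssim\mathcal G_J(u)$. For the initial blocks of $\ell$ points we have $\sum_I\Delta_I^2\le\mathcal E(u(\ell\,\cdot))$. Summing (4.6) over all blocks of all recursions therefore gives

$$\sum_{x\notin\ell\mathbb Z}c_x^2\lesssim L\big(\mathcal F_L(u)+\mathcal E(u(\ell\,\cdot))\big),$$

and Lemma 4.2(c) concludes the proof. ∎

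**THEOREM 4.5 (tree conditions).** *For $L\ge1$, define the symmetric matrix $T^{(L)}\in\mathbb R^{n\times n}$ by*

$$T^{(L)}[u]=\mathcal F_L(u)+\mathcal N(u(2^L\,\cdot)). \tag{4.7}$$

*It is positive definite and has at most $n-1+4\lfloor n/2^L\rfloor$ links. In the setting of section 2,*

$$\rho(T^{(L)})\le1-\frac cL,$$

*where $c>0$ is independent of $h$ and $L$.*

*Proof.* The links coming from $\mathcal F_L$ form a forest on $\{1,\dots,n\}$, and those coming from $\mathcal N$ were counted after (4.1). Lemmas 4.1 and 4.4 give $L^{-1}\mathcal E\lesssim T^{(L)}\lesssim L\,\mathcal E$, so Lemma 3.1(a) applies. ∎

If $L$ is the smallest integer with $2^L>n$, the second term in (4.7) vanishes. Then $T^{(L)}$ is a principal submatrix of the Laplacian of a tree. It has at most $3n-2$ nonzero entries, which equal $-1$ off the diagonal and lie in $\{1,\dots,5\}$ on it. Its convergence factor is at most $1-c/\log(2n)$, compared with $1-O(h^{1/4})$ for the optimized second order condition with the same number of entries.

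### 4.3. Optimality among all sparsity patterns

There are two obstructions to fast convergence: too many connected components in the graph of $T$, and too few cycles. In the next two lemmas $T$ is any symmetric positive definite matrix, with entries of either sign. We write $\kappa=\kappa(T)$ and scale $T$ so that $\mathcal E\le T\le\kappa\,\mathcal E$. The indicator function of a set $U$ is denoted by $1_U$.

**LEMMA 4.6.** *If the graph of $T$ has $\nu$ connected components, then $\nu\lesssim\kappa\log(2n/\nu)$.*

*Proof.* The sets $J=[2^j,2^{j+1})\cap[1,(n+1)/2]$ with $1\le2^j\le(n+1)/2$, together with their mirror images under $x\mapsto n+1-x$, cover the nodes. For such a set, let $\phi(x)=(1-2^{-j}\operatorname{dist}(x,J))_+$. This function vanishes outside $\{1,\dots,n\}$, and by (2.4),

$$\mathcal E(\phi)\lesssim\|\phi\|\,\|\phi(\cdot+1)-\phi\|\lesssim1.$$

Suppose that $t\ge2$ components meet $J$. For each such component $U$, the function $\phi1_U$ jumps by one between two neighboring nodes of $J$, so $\mathcal E(\phi1_U)\ge1$. Summing over all components gives

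$$t\le\sum_U\mathcal E(\phi1_U)\le\sum_UT[\phi1_U]=T[\phi]\lesssim\kappa .$$

Thus every $J$ meets $O(\kappa)$ components. The sets with $2^j\le\nu/8$ contain at most $\nu/2$ nodes in total. At least $\nu/2$ components therefore meet one of the remaining $O(\log(2n/\nu))$ sets. ∎

**LEMMA 4.7.** *If $T$ has at most $n-1+K$ links, $0\le K<n$, then $\kappa\gtrsim\log^2\big(2n/(K+1)\big)$.*

*Proof.* We disconnect the graph by removing few nodes, and then find a place where two of the resulting parts interlace on many scales.

We may assume that $n/(K+1)$ exceeds a large absolute constant and that $\kappa\le\log^2(2n)$. By Lemma 4.6, $\nu\lesssim\log^3(2n)$. Hence $r:=K+\nu$ satisfies $n/r\gtrsim(n/(K+1))^{1/2}$. Let $\ell=2^L$ be the largest power of two not exceeding $n/(3r)$. Then $L\gtrsim\log(2n/(K+1))$, and we may assume that $M:=\lfloor L/124\rfloor\ge4$.

*Step 1: a small separating set.* A spanning forest of the graph omits fewer than $r$ links. We put one endpoint of each omitted link into a set $R$. The remaining nodes span a forest, whose trees we root. As long as some node has at least $\ell/4$ descendants, counting itself, we choose a lowest such node, add it to $R$, and discard its descendants from the forest. This happens at most $4n/\ell$ times. In the end $|R|\le5n/\ell$, and every component of the graph without $R$ has fewer than $\ell/4$ nodes.

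There are at least $n/(6\ell)$ disjoint intervals of $3\ell$ nodes, so one of them contains at most $30$ points of $R$. Let $I_L$ be its middle third. Adding components of the graph without $R$ one at a time, we obtain a union $U$ of such components with $\ell/4\le|U\cap I_L|\le\ell/2$.

*Step 2: nested intervals.* Given an interval $I_j$ of $2^j$ nodes, we slide a window of $2^{j-1}$ nodes from its left half to its right half. The number of points of $U$ in the window changes by at most one in each move. Some window $I_{j-1}$ therefore contains exactly $\lfloor|U\cap I_j|/2\rfloor$ points of $U$. This gives $I_L\supset\dots\supset I_2$ with

$$2^{j-2}\le|U\cap I_j|\le2^{j-1}. \tag{4.8}$$

*Step 3: the test function.* Fix $x_0\in I_2$ and let $\tau(x)=\log_2|x-x_0|$. At most $30$ points of $R$ have distance less than $\ell$ from $x_0$. Hence one of the $31$ intervals $(4Ms,4M(s+1))$, $0\le s\le30$, contains no value $\tau(x)$ with $x\in R\setminus\{x_0\}$. Let $b$ be its midpoint, and define

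$$u(x)=\big(2M-|\tau(x)-b|\big)_+,\qquad u(x_0)=0.$$

This function vanishes on $R$ and outside the chosen interval of $3\ell$ nodes. No link joins $U$ to a node outside $U\cup R$, so

$$\mathcal E(u1_U)\le T[u1_U]\le T[u1_U]+T[u-u1_U]=T[u]\le\kappa\,\mathcal E(u). \tag{4.9}$$

*Step 4: the two energies.* If $x$ and $y$ have distances $s,s'\ge1$ from $x_0$, then $|u(x)-u(y)|\le|\log_2(s/s')|$ and $|x-y|\ge|s-s'|$. Also $u(x)\le\log_2s$. Treating the ranges $s'<s/2$, $s/2\le s'\le2s$, and $s'>2s$ separately, we find

$$\sum_{y\ne x}\frac{(u(x)-u(y))^2}{(x-y)^2}\le\frac{\log_2^2s}{s^2}+2\sum_{s'\ne s}\frac{\log_2^2(s/s')}{(s-s')^2}\lesssim\frac1s .$$

Summing over the support of $u$ gives $\mathcal E(u)\lesssim M$.

Now let $b-M+4\le j\le b+M$. Fewer than $2^{j-3}$ nodes have distance less than $2^{j-4}$ from $x_0$, and $u\ge M$ at all other nodes of $I_j$. By (4.8), $u1_U$ is at least $M$ at $2^{j-3}$ or more nodes of $I_j$, and it vanishes at $2^{j-1}$ or more. For $x\ne y$, the sum of $4^{-j}$ over all $j$ with $x,y\in I_j$ is at most $\frac43(x-y)^{-2}$. Consequently

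$$\mathcal E(u1_U)\ge\frac34\sum_{j=b-M+4}^{b+M}4^{-j}\,2^{j-3}\,2^{j-1}M^2\gtrsim M^3 .$$

Inserting both estimates into (4.9) gives $\kappa\gtrsim M^2$. ∎

**THEOREM 4.8 (optimal sparse asymptotics).** *In the setting of section 2, the value of the optimization problem* (3.2) *satisfies*

$$1-\rho^*(K)\simeq\frac1{\log\big(2n/(K+1)\big)},\qquad 0\le K<n, \tag{4.10}$$

$$1-\rho^*(-k)\simeq\Big(\log^2(2n)+\frac k{\log(2n/k)}\Big)^{-1/2},\qquad 1\le k<n. \tag{4.11}$$

*The constants are independent of $h$, $K$, and $k$.*

*Proof.* The inequality $\lesssim$ in (4.10) follows from Lemmas 3.1(b) and 4.7. A matrix with at most $n-1-k$ links has more than $k$ components, and it also satisfies the assumption of Lemma 4.7 with $K=0$. Lemmas 3.1(b), 4.6, and 4.7 thus give the inequality $\lesssim$ in (4.11).

To attain (4.10), we use Theorem 4.5 with the smallest $L$ such that $2^L>4n/(K+1)$. Then $4\lfloor n/2^L\rfloor\le K$, as required.

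To attain (4.11), it suffices by Lemma 3.1(a) and scaling to find an admissible $T$ with

$$\mathcal E\lesssim T\lesssim\Big(\log^2(2n)+\frac k{\log(2n/k)}\Big)\mathcal E. \tag{4.12}$$

The pairs in (2.4) with one nonpositive point show that

$$\sum_{x=1}^n\frac{u(x)^2}x\le\mathcal E(u),\qquad u\in\mathbb R^n. \tag{4.13}$$

If $k>n/16$, the identity matrix therefore satisfies (4.12).

Now let $k\le n/16$, and let $L$ be the smallest integer with $2^L>n$. We start from

$$T'[u]=L\,\mathcal F_L(u(2\,\cdot))+\sum_{y\text{ even}}\big(u(y+1)-u(y)\big)^2 ,$$

whose graph is a forest. The last sum is $\mathcal F_1(u)$. Applying (4.5) to $u$ with level $1$ and to $u(2\,\cdot)$ with level $L$, we obtain $\mathcal E\lesssim T'\lesssim L^2\mathcal E$. It remains to remove $k$ links.

Let $\Lambda=\lfloor\log_2(n/k)\rfloor\ge4$, and let $\mu\ge1$ be the smallest power of two with $\mu\ge2k/\Lambda$. Then $\mu\le\max(1,4k/\Lambda)\le k$. There are at least $\Lambda-1$ indices $j$ with $2\mu\le2^j\le n/2$. For each of them, we divide $[2^j,2^{j+1})$ into $\mu$ equal blocks $Q_y$. Their first points $y$ are even and form a set $Y$ with $|Y|\ge\mu(\Lambda-1)\ge k$.

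For every $y\in Y$, we replace the term $(u(y+1)-u(y))^2$ in $T'$ by the larger term $2u(y+1)^2+2u(y)^2$. The resulting matrix $T$ has at most $n-1-k$ links, and

$$T'[u]\le T[u]\lesssim T'[u]+\sum_{y\in Y}u(y)^2.$$

Since $1/|Q_y|\le2\mu/x$ for $x\in Q_y$, Lemma 4.2(a) and (4.13) give

$$\sum_{y\in Y}u(y)^2\le2\sum_{y\in Y}\bar u_{Q_y}^2+2\sum_{y\in Y}\big(u(y)-\bar u_{Q_y}\big)^2\lesssim(\mu+L)\,\mathcal E(u).$$

This proves (4.12). ∎

For $K\ge n$ we have $1-\rho^*(K)\simeq1$ by monotonicity, so all numbers of entries are covered. The case $k=n-1$ recovers the order $h^{1/2}$ of the Robin condition, and this order persists as long as $k$ is a fixed fraction of $n$. The transition to mesh independent convergence takes place at three entries per row, the density of the second order condition.

### 4.4. A two-sided sparse transmission condition

It was observed in [11, section 4.3] that different conditions on the two sides can do the work of a richer single condition. The same happens here. For a symmetric decomposition, an arbitrarily small fixed proportion of links suffices, so the restriction $T_1=T_2$ in Theorem 4.8 is essential.

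**THEOREM 4.9 (two-sided conditions).** *In the setting of section 2, suppose that $S_1=S_2=S$, and fix $\ell=2^L$ with $L\ge1$. Let $T_1$ be the identity matrix, which is a Robin condition, and let $T_2[u]=\mathcal N(u(\ell\,\cdot))$, which has at most $4n/\ell$ links. Then two steps of* (2.2) *reduce the energy norm of the error by a factor $1-c_\ell$ or better, where $c_\ell>0$ is independent of $h$.*

*Proof.* In this proof the constants may depend on $\ell$. Let $B_j=S^{-1}T_j$ and $R_j=(I-B_j)(I+B_j)^{-1}$. The $R_j$ are self-adjoint contractions for the inner product $(u,v)_S=u^\top Sv$. By (2.3), two steps apply $R_1R_2$ or its adjoint to the error.

Let $\|u\|_S=1$, $w=R_2u$, and $\delta=1-\|R_1w\|_S^2$. Then

$$\delta=((I-R_2^2)u,u)_S+((I-R_1^2)w,w)_S\ge\sum_{j=1,2}((I-R_j^2)w,w)_S .$$

Here $I-R_2^2=4B_2(I+B_2)^{-2}$ and $I-R_1^2=4S(I+S)^{-2}$. The spectra of $B_2$ and $S$ are bounded, by Lemmas 4.1 and 4.2(b) and by (2.5). Hence $\delta\gtrsim T_2[w]+\|Sw\|^2$.

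Define $w_c\in\mathbb R^n$ by $w_c(x)=w(\ell\lfloor x/\ell\rfloor)$, so that $\|w-w_c\|^2\le\ell^2\mathcal E(w)$. The function $w_c$ agrees with $w$ on $\ell\mathbb Z$. It is constant on every block of $\ell$ points, except possibly the one containing $n$. There it takes only the values $0$ and $w(\ell\lfloor n/\ell\rfloor)$, and the square of the latter is at most $\mathcal E(w(\ell\,\cdot))$. Lemmas 4.1 and 4.4 thus give $\mathcal E(w_c)\lesssim T_2[w]$. Therefore

$$\|w\|_S^2=(w,w_c)_S+(Sw)^\top(w-w_c)\lesssim\|w\|_S\big(T_2[w]^{1/2}+\|Sw\|\big).$$

We conclude that $\delta\gtrsim\|w\|_S^2\ge1-\delta$, and so $\delta\gtrsim1$. ∎

## 5. More general decompositions and coefficients

### 5.1. Cross points

Let $\Omega\subset\mathbb R^2$ be divided into finitely many Lipschitz polygons $\Omega_i$, each a union of triangles of a fixed coarse mesh. The fine mesh is obtained by $L\ge1$ uniform refinements, and we assume $\eta\ge\eta_0>0$ in (2.1).

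We orient each coarse edge of the interface and number its nodes $0,\dots,\ell$, where $\ell=2^L$. The transmission matrix $T_i$ of $\Omega_i$ is block diagonal. It has the tree matrix $T^{(L)}$ of size $\ell-1$ on the interior of each such edge, and the entry $1$ at each coarse interface vertex. It thus has at most three entries per row on average.

We collect the interface vectors of all subdomains into one vector and set $T=\operatorname{diag}(T_i)$ and $S=\operatorname{diag}(S_i)$. Let $P$ replace the copies of each nodal value by their average, and let $\Pi=2P-I$. Following [14, 16], we use the transmission condition

$$\lambda^m+Tu^m=\Pi\,(Tu^{m-1}-\lambda^{m-1}), \tag{5.1}$$

which reduces to (2.2) for two subdomains.

**THEOREM 5.1 (cross points).** *Under these assumptions, each step of* (5.1) *reduces $\|T^{-1/2}(T+S)e^m\|$ by a factor $1-c/L$ or better. The constant $c>0$ depends only on the coarse mesh, the decomposition, and the bounds on the coefficients.*

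*Proof.* The matrix $\Pi$ is orthogonal and commutes with $T$. The finite element solution satisfies $\Pi u=u$ and $\Pi\lambda=-\lambda$, so it is a fixed point. As in section 3, the normalized errors satisfy $g^m=\Pi\operatorname{diag}(C_i)g^{m-1}$, where $C_i$ is formed from $S_i$ and $T_i$. It therefore suffices to prove

$$L^{-1}S_i\lesssim T_i\lesssim L\,S_i.$$

We use the standard equivalence $S_i[u]\simeq\|u\|^2_{H^{1/2}(\partial\Omega_i)}$ [21, Chapter 4]. We split $u$ into its parts $u_E$ in the interiors of the coarse edges $E$ and its values at the vertices. Then

$$S_i[u_E]\simeq\mathcal E(u_E)\lesssim L\,T^{(L)}[u_E],$$

and a nodal basis function has bounded energy. The number of parts is fixed, so $S_i\lesssim L\,T_i$.

Conversely, let $I=[0,\ell)$ on an edge $E$. The functions $u$ and $u_E$ differ on $I$ only at the node $0$, which has bounded degree. By Lemmas 4.4 and 4.2(a),

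$$T^{(L)}[u_E]+u(0)^2\lesssim\mathcal F^I(u)+u(0)^2\lesssim L\,\mathcal E_I(u)+\bar u_I^2 .$$

For $x<y$, the function $u(s)-u(t)$ is affine on $[x,x+1]\times[y-1,y]$, and $|s-t|\le y-x$ there. Bounding its corner value by its $L^2$ norm and summing shows that $\mathcal E_I(u)\lesssim|u|^2_{H^{1/2}(E)}$. Also $\bar u_I^2\lesssim\|u\|^2_{L^2(E)}$. The value $u(\ell)^2$ is bounded in the same way as $u(0)^2$, by reflection. Summing over the edges gives $T_i\lesssim L\,S_i$. ∎

### 5.2. Three dimensions and high contrast

We return to two subdomains. Above the threshold of three entries per row, a mesh independent matrix exists under much weaker assumptions. We obtain it directly from the following theorem of Batson, Spielman, and Srivastava [1]. If $\tilde S=\sum_iv_iv_i^\top\in\mathbb R^{n\times n}$ is positive definite and $\theta>1$, then there are weights $s_i\ge0$, at most $\lceil\theta n\rceil$ of them nonzero, such that

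$$\gamma^{-1}\tilde S\le\sum_is_iv_iv_i^\top\le\gamma\tilde S,\qquad\gamma=\frac{\sqrt\theta+1}{\sqrt\theta-1}. \tag{5.2}$$

In contrast to (4.7), the resulting matrix has to be computed from a Schur complement.

**THEOREM 5.2 (arbitrary contrast).** *Consider* (2.1) *in dimension $d\ge2$, discretized by linear elements on a shape regular simplicial mesh whose elements are split arbitrarily into two sets. Let $a$ and $\eta$ be positive scalars that are constant on each element, and let $n\ge1$ be the number of shared unknowns. For every $0<\varepsilon\le1$ there is a symmetric positive definite $T$ with at most $\lceil(1+\varepsilon)n\rceil$ links and $\rho(T)\le1-c\varepsilon$. The constant $c>0$ depends only on $d$ and the shape regularity.*

*Proof.* On an element $\sigma$ of diameter $h_\sigma$, the energy is comparable to

$$a_\sigma h_\sigma^{d-2}\sum_{x<y}(u(x)-u(y))^2+\eta_\sigma|\sigma|\sum_xu(x)^2,$$

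where the sums run over the vertices of $\sigma$. The constants depend only on $d$ and the shape regularity. Thus $A_2$ is comparable to a nonnegative combination of terms $(u(x)-u(y))^2$ and $u(x)^2$.

This class of forms is closed under the elimination of a node, because

$$\min_t\sum_yw_y(t-u(y))^2=\Big(\sum_yw_y\Big)^{-1}\sum_{y<z}w_yw_z\,(u(y)-u(z))^2,$$

where one of the values $u(y)$ may be fixed to zero. Minimization over the interior values preserves inequalities between forms. Hence $S_2$ is comparable to a form $\tilde S$ of the same class.

We apply (5.2) to $\tilde S$ with $\theta=1+\varepsilon$, so that $\gamma\le6/\varepsilon$. Each retained term gives at most one link. Since $\|C_1\|\le1$ for every positive definite $T$, we obtain $\rho(T)\le\|C_2\|\le1-c\varepsilon$. ∎

The threshold cannot be lowered in three dimensions either.

**PROPOSITION 5.3.** *Let a polyhedron $\Omega\subset\mathbb R^3$ be split into two fixed Lipschitz polyhedra, with meshes and coefficients as in section 2 and $\eta\ge\eta_0>0$. Suppose that $S_1\simeq S_2$. If $\varepsilon>0$ and the symmetric positive definite matrix $T$ has at most $(1-\varepsilon)n$ links, then $1-\rho(T)\le C_\varepsilon h^{1/2}$.*

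*Proof.* Lemma 3.1 holds with $S_1$ in place of $\mathcal E$. We define $\kappa$ accordingly and scale $T$ so that $S_1\le T\le\kappa S_1$. The graph of $T$ has at least $\varepsilon n$ components, and $n\simeq h^{-2}$.

Choose $\delta>0$ such that, for small $h$, at most $\varepsilon n/2$ interface nodes lie within distance $\delta$ of $\partial\Omega$. Let $\phi$ be the vector of interface values of $\min(1,\operatorname{dist}(\cdot,\partial\Omega)/\delta)$. Then $S_1[\phi]\le C_\varepsilon$, and at least $\varepsilon n/2$ components $U$ contain a node where $\phi=1$.

The embedding $H^1\subset L^6$ and an inverse inequality give $S_1[v]\gtrsim h\max_xv(x)^2$. Hence

$$\varepsilon nh\lesssim\sum_US_1[\phi1_U]\le T[\phi]\le C_\varepsilon\kappa .$$

Thus $\kappa\ge c_\varepsilon/h$, and Lemma 3.1(b) applies. ∎

## 6. Conclusion

We optimized the transmission conditions of the nonoverlapping Schwarz method over all sparsity patterns. For two planar subdomains and one symmetric positive definite transmission matrix, we found the best value of $1-\rho$ up to constants for every number of nonzero entries. Arranging the entries of the second order condition on a suitable tree replaces the order $h^{1/4}$ by the optimal order $1/|\log h|$, and a small fixed proportion of additional entries removes the dependence on $h$. On uniformly refined planar decompositions, the tree keeps its logarithmic rate in the presence of cross points.

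Our lower bounds do not cover overlap, nonsymmetric matrices, or two-sided conditions, and the sharp order at the threshold in three dimensions is not determined here. We have not performed numerical experiments, and the mesh size at which the new conditions overtake the second order condition in practice remains to be measured.
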